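# An Exact Convergence Criterion for the Inexact Riemannian Gradient Method on Tame Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which stepsizes and error tolerances make every bounded run of the inexact Riemannian gradient method converge on every tame objective, for instance every semialgebraic or subanalytic one. Neither sequence has to be monotone or to decay at a prescribed rate. The criterion is the summability of an explicit maximal function of the two sequences. One version applies to objectives with a Lipschitz gradient and another to objectives that are only Lipschitz. When the criterion holds, the maximal function also bounds the error in the objective value. When it fails, some semialgebraic function on $\mathbb R^4$ has a bounded run that does not converge.

## 1. Introduction

Consider the problem
$$\min_{x\in\mathcal M}f(x),$$
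where $\mathcal M$ is a smooth Riemannian submanifold of $\mathbb R^n$ and $f$ is nonconvex. Given a retraction $\mathcal R$, inexact Riemannian gradient descent (IRGD) takes the steps
$$x_{k+1}=\mathcal R_{x_k}(-t_kg_k),\qquad |g_k-\operatorname{grad}f(x_k)|\le\epsilon_k .$$
We ask for which sequences $(t_k,\epsilon_k)$ the iterates must converge. Write $T_k=\sum_{i<k}t_i$.

Zhou, Deng, Wang and Peng [18, Theorem 3.11], following [10], prove convergence for functions with a Lipschitz gradient and the Kurdyka–Łojasiewicz (KL) property. They take $t_k\downarrow0$, $\sum t_k=\infty$ and bounded errors. They also require a quasi-additive desingularizing function $\varphi$, values $f(x_k)$ that stay above their limit, and
$$\sum_k t_k\Big[\varphi'\Big(\sum_{i\ge k}t_i\epsilon_i\Big)\Big]^{-1}<\infty.\tag{1.1}$$
In Euclidean space, the framework of Qiu, Ma, Li and Milzarek [17] needs only $\sum_kt_k(\sum_{i\ge k}t_i\epsilon_i^2)^\nu<\infty$ for some $\nu\in(0,1)$. Related results cover gradient flows [3, 9], proximal reshuffling without quasi-additivity [13], and Riemannian proximal methods [8]. Both (1.1) and the condition of [17] imply
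$$\sum_kT_kt_k\epsilon_k^2<\infty.\tag{1.2}$$

For nonsmooth tame functions, subsequential results are given in [2, 6]. Lai and Song [12] prove convergence of exact subgradient sequences for decreasing steps of order $1/k$, and Chzhen and Schechtman [4] give another proof.

These conditions are only sufficient. Two examples, verified in Sect. 4, show what they miss.

**Example 1.1 (occasional poor gradients).** Take a constant stepsize, let $\epsilon_{2^j}=s_j$, and let all other errors vanish. Convergence on smooth tame functions is guaranteed exactly when $\sum_js_j^\beta<\infty$ for every $\beta>0$. Thus $s_j=2^{-\sqrt j}$ is admissible, although $\sum_kk^a\epsilon_k^b=\infty$ for all $a,b>0$. The summable choice $s_j=j^{-2}$ is not admissible.

**Example 1.2 (occasional long steps).** Use exact subgradients and $t_k=k^{-3/4}$, but add $s_j\ge0$ to the step with index $2^j$. Convergence on Lipschitz tame functions is guaranteed under exactly the same condition on $(s_j)$. In particular, $\sum t_k=\infty$ and $\sum t_k^2<\infty$ do not suffice.

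To state the general answer, let $I$ be a finite interval of indices and put
$$\tau(I)=\sum_{i\in I}t_i,\qquad \mu(I)=\sum_{i\in I}t_i\epsilon_i .$$
Define the *energy* of $I$, in the smooth case (S) and the nonsmooth case (N), by
$$\mathcal E(I)=\frac{\mu(I)^2}{1+\tau(I)}\quad\text{(S)},\qquad\quad \mathcal E(I)=\max\Big\{\frac{\mu(I)^2}{\tau(I)},\ \max_{i\in I}t_i\Big\}\quad\text{(N)}.$$
Let $I\vee k$ be the smallest interval containing $I$ and $k$, and set
$$\sigma_k(q)=\sup_I\ \min\big\{\mathcal E(I),\ (1+\tau(I\vee k))^{-q}\big\}.$$
The criterion is
$$\boxed{\ \sum_kt_k\big(\epsilon_k+\sigma_k(q)\big)<\infty\quad\text{for every }q>1.\ }\tag{C}$$

Our contributions are the following.

- **Sufficiency (Theorem 3.8).** Under (C), every bounded run on a tame function converges to a stationary point $\bar x$, for every retraction. Moreover $|f(x_k)-f(\bar x)|=O(\sigma_k(q)+T_k^{-q})$ for some $q>1$. No sign condition on $f(x_k)-f(\bar x)$ is needed.
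- **Necessity (Theorem 3.10).** Whenever (C) fails, a semialgebraic function on $\mathbb R^4$ of the corresponding class has a bounded nonconvergent run. So (C) decides each individual pair of sequences, and no weaker condition is valid for either class.
- **Applications (Sect. 4).** We deduce (C) from (1.1), settle the examples, and treat Riemannian sharpness-aware minimization.

The proof uses Lipschitz stratifications, which Lai and Song [12] introduced into this subject. We use them through their tangent vector fields, in place of a KL descent argument.

Sect. 2 collects background. Sect. 3 proves the two theorems, Sect. 4 applies them, and Sect. 5 concludes.

## 2. Preliminaries

The manifold carries the induced metric, and $|\cdot|$ is the Euclidean norm. A retraction [1] is smooth and satisfies $|\mathcal R_x(\eta)-x-\eta|\le C|\eta|^2$ on compact subsets of the tangent bundle. For locally Lipschitz $f$, the Clarke subdifferential $\partial f(x)$ is the convex hull of the limits of $\operatorname{grad}f(y)$, as $y\to x$ through points of differentiability. It is locally bounded and upper semicontinuous. A point is *stationary* if $0\in\partial f(x)$.

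*Definable* refers to a fixed polynomially bounded o-minimal structure on the real field, such as the semialgebraic or the globally subanalytic sets. We call $f$ *tame* if each point has a compact neighborhood in $\mathcal M$ over which the graph of $f$ is definable. Analytic functions on analytic submanifolds are tame.

We use monotonicity, definable choice, curve selection and uniform finiteness [7], together with three further facts.

- **(D1)** A definable function of $c$ that tends to $0$ as $c\to0$ is $O(|c|^\delta)$ for some $\delta>0$ [7].
- **(D2)** For a definable family of sets there is $N_0$ such that each member is a union of at most $N_0$ pieces with the following property. Any two points of a piece are joined within it by a continuous definable path, each coordinate of which has at most $N_0$ intervals of monotonicity. Indeed, cells are definably homeomorphic to cubes, uniformly in the parameters, and one takes the images of segments.
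- **(D3)** There is $M=M(d)$ such that every definable subset of $\mathbb R^d$ is a finite union of sets in which any two points $\zeta,\zeta'$ are joined by an arc of length at most $M|\zeta-\zeta'|$ [11].

A *stratification* of a compact definable set $B$ is a filtration $B^0\subset B^1\subset\dots\subset B$ by closed definable sets, where $B^j\setminus B^{j-1}$ is empty or a $C^1$ submanifold of dimension $j$. The components of these manifolds are the *strata*. A vector field is *tangent* if it is tangent to the strata.

**Theorem 2.1 (Lipschitz stratifications [14, 16], [15, Theorem 2.6]).** *Let finitely many compact definable subsets of $B$ be given, one of them a point. There are a stratification in which each of them is a union of strata, and a constant $C$, with the following property. If $W$ is compact and $B^{j-1}\subset W\subset B^j$, every $\Lambda$-Lipschitz tangent field on $W$ extends to a $C\Lambda$-Lipschitz tangent field on $B$.*

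In particular, a tangent vector $u$ at $\zeta\in B^j\setminus B^{j-1}$, $j\ge1$, extends to a tangent field with Lipschitz constant at most
$$C|u|/\operatorname{dist}(\zeta,B^{j-1}).\tag{2.1}$$

The next estimate goes back to Parusiński [16]. We derive the form that we need.

**Lemma 2.2.** *Let $0\in B$, and let $F:B\to\mathbb R$ be Lipschitz and definable. There is a stratification as in Theorem 2.1, with $0\in B^0$, such that $F$ is $C^1$ on the strata and $|dF(V)|\le C\Lambda|F|$ for every $\Lambda$-Lipschitz tangent field $V$.*

*Proof.* Let $A$ be the graph of $F$, let $A_0=B\times\{0\}$, and let $\pi$ be the projection onto $B$. Apply Theorem 2.1 to $\Sigma=A\cup A_0$ with the subsets $A$, $A_0$ and a point. Then apply it to $B$ with the subsets $\{0\}$, $\pi(\Sigma^j\cap A)$ and $\pi(\Sigma^j\cap A_0)$.

The map $\pi$ is bi-Lipschitz on $A$ and on $A_0$. It therefore embeds each stratum of $\Sigma$, and the image is a union of strata of $B$. Hence $F$ is $C^1$ on the strata. Also, at each $\zeta\in\Sigma$, the vector $V(\pi\zeta)$ is the projection of a tangent vector.

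Fix $\zeta=(b,F(b))$ and put $\delta_j=\operatorname{dist}(\zeta,\Sigma^j)$. We construct $C\Lambda$-Lipschitz tangent fields $U_j$ on $\Sigma$ with $|\pi U_j(\zeta)-V(b)|\le C\Lambda\delta_j$. Since $V$ vanishes on $\pi\Sigma^0$, we can take $U_0=0$. If $\delta_j\ge\delta_{j-1}/2$, take $U_j=U_{j-1}$.

Otherwise a point $\zeta_j\in\Sigma^j$ nearest to $\zeta$ is at distance at least $\delta_{j-1}/2$ from $\Sigma^{j-1}$. The vector $V(\pi\zeta_j)-\pi U_{j-1}(\zeta_j)$ is the projection of a tangent vector of norm at most $C\Lambda\delta_{j-1}$. Extend that vector by (2.1) and add the result to $U_{j-1}$.

The last field satisfies $U(\zeta)=(V(b),dF(V)(b))$. Its last coordinate vanishes at $(b,0)$, which gives the estimate. ∎

## 3. Inexact Riemannian gradient descent methods

**Algorithm (IRGD).** Choose $x_1\in\mathcal M$. For $k\ge1$, set $x_{k+1}=\mathcal R_{x_k}(-t_kg_k)$, where $g_k\in T_{x_k}\mathcal M$ and $|g_k-v_k|\le\epsilon_k$ for some $v_k\in\partial f(x_k)$.

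Such a sequence is a *run*. It is *bounded* if it lies in a compact subset of $\mathcal M$.

**Assumption 3.1.** The sequences $t_k>0$ and $\epsilon_k\ge0$ are bounded, and $\sum t_k=\infty$. The function $f$ is tame and locally Lipschitz. Case (N) assumes nothing more. In case (S), $\operatorname{grad}f$ exists and is locally Lipschitz, and
$$f(\mathcal R_x(\eta))\le f(x)+\langle\operatorname{grad}f(x),\eta\rangle+\tfrac L2|\eta|^2,$$
where $L>0$ and $L\sup_kt_k<2$.

In Sects. 3.1–3.3 we fix a bounded run and put $f_k=f(x_k)$. After subtracting a constant, $\liminf f_k=0$. We fix a compact set $K\subset\mathcal M$ such that $f|_K$ is definable and the relative interior $K^\circ$ contains the closure of the run. Put $m=\dim\mathcal M$ and $\mu_k=t_k\epsilon_k$. Then
$$\Delta_k:=x_{k+1}-x_k=-t_kv_k+e_k,\qquad |e_k|\le\mu_k+C|t_kg_k|^2,\qquad|\Delta_k|\le C|t_kg_k|.\tag{3.1}$$
Constants $C$, and those in $O(\cdot)$, may depend on these data. They never depend on iteration indices or on the levels $c$ and scales $E$ below.

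### 3.1. Vector fields adapted to the level sets

Let $J=\{c:0<|c|\le c_0\}$. We consider filtrations
$$\emptyset=S_{-1}\subset S_0\subset\dots\subset S_m=K\times J$$
by relatively closed definable sets. Each $S_j\setminus S_{j-1}$ is to be empty or a $C^1$ manifold of dimension $j+1$, transverse to the hyperplanes $c=\text{const}$. Let $\mathcal T(p,c)$ be its tangent space at $(p,c)$, and put
$$K_j(c)=\{p:(p,c)\in S_j\},\qquad T(p,c)=\{u:(u,0)\in\mathcal T(p,c)\},\qquad d_j(x,c)=\operatorname{dist}(x,K_j(c)).$$
The distance to the empty set is taken to be $1+2\operatorname{diam}K$. By transversality, $T(p,c)$ is the tangent space of the manifold $K_j(c)\setminus K_{j-1}(c)$ containing $p$.

A *field of level $c$, speed $\lambda$ and bound $\Lambda$* is a $\Lambda$-Lipschitz map $X:K\to\mathbb R^n$ with $|X|\le\Lambda$ and $(X(x),\lambda)\in\mathcal T(x,c)$ on $K$, such that
$$|\langle v,X(x)\rangle-\lambda|\le\Lambda|f(x)-c|\qquad(x\in K^\circ,\ v\in\partial f(x)).\tag{3.2}$$
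Fields of the same level can be combined linearly.

**Proposition 3.2.** *There are $c_0>0$, $\delta\in(0,\frac12)$ and such a filtration for which the following hold whenever $c\in J$ and $0<E\le|c|$.*

*(a) There is a field of level $c$, speed $E$ and bound $C$.*

*(b) For $p\in K_j(c)\setminus K_{j-1}(c)$ and $u\in T(p,c)$, there is a field $X$ of level $c$, speed $0$ and bound $C|u|/d_{j-1}(p,c)$ with $X(p)=u$.*

*(c) The set $K_j(c)\setminus K_{j-1}(c)$ is a union of at most $C$ pieces, in each of which $\operatorname{dist}(p'-p,T(p,c))\le\frac12|p'-p|$ for all $p,p'$.*

*(d) For each $p\in K$ there is $u$ with $(u,E)\in\mathcal T(p,c)$ and $|u|\le|c|^\delta$.*

*Proof.* Apply Lemma 2.2 to
$$B=\{(cx,c):x\in K,\ |c|\le1\},\qquad F(cx,c)=c(f(x)-c).$$
Put $S_j=\{(x,c)\in K\times J:(cx,c)\in B^{j+1}\}$. Let $\mathbf n$ be the last basis vector, let $c(\zeta)=\langle\zeta,\mathbf n\rangle$, and let $P_\zeta$ be the orthogonal projector onto the tangent space at $\zeta$.

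*Transversality.* There is $\kappa>0$ with $|c(\zeta)|\ge2\kappa|\zeta|$ on $B$. Along a definable arc tending to $0$, tangents and secants have the same limit. Curve selection therefore gives $|P_\zeta\mathbf n|\ge\kappa$ for all small $\zeta\ne0$. So the filtration has the required form when $c_0$ is small.

*A lifted field.* As in Mostowski's isotopy argument [14], we construct a Lipschitz tangent field $V^*$ with $\langle V^*,\mathbf n\rangle=c(\zeta)$ near $0$. By (2.1),
$$\|P_\zeta-P_{\zeta'}\|\le C|\zeta-\zeta'|/\operatorname{dist}(\zeta,B^{j-1})\qquad(\zeta,\zeta'\in B^j\setminus B^{j-1}).$$
The bounded field $\nu(\zeta)=P_\zeta\mathbf n/\max\{|P_\zeta\mathbf n|^2,\kappa^2\}$ obeys the same estimate.

Start with the zero field on $B^0$. Given a suitable field on $B^{j-1}$, extend it to $V$ on $B^j$. Let $a$ be the product of $c(\zeta)-\langle V,\mathbf n\rangle$ and a Lipschitz cutoff that equals $1$ near $0$. If the cutoff has small support, $a$ vanishes on $B^{j-1}$. Then $a\nu$ is Lipschitz on $B^j$, and $V+a\nu$ is suitable there. This yields $V^*$. Shrink $c_0$ so that $\langle V^*,\mathbf n\rangle=c(\zeta)$ for $|c(\zeta)|\le2c_0$.

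*Proof of (a).* Let $V=(V',\langle V,\mathbf n\rangle)$ be a $\Lambda$-Lipschitz tangent field whose last coordinate is a constant $\lambda$ on the slice $c(\zeta)=c$. Since $V(0)=0$, we have $|V|\le C\Lambda|c|$ on that slice. Put
$$X(x)=(V'(cx,c)-\lambda x)/c.$$
This map is bounded and Lipschitz with constant $C\Lambda$, and $(X(x),\lambda)\in\mathcal T(x,c)$. Where $f$ is differentiable,
$$dF(V)=\lambda(f(x)-c)+c\big(\langle\operatorname{grad}f(x),X(x)\rangle-\lambda\big).$$
Lemma 2.2 gives (3.2) for gradients, with constant $C\Lambda$. Limits and convex combinations give it for all subgradients. Taking $V=(E/c)V^*$ proves (a).

*Proof of (b).* Let $\zeta=(cp,c)$ and $s=\operatorname{dist}(\zeta,B^j)$. We claim that $|c|\,d_{j-1}(p,c)\le Cs$. This is clear if $s\ge|c|/2$. Otherwise, take a nearest point of $B^j$. The flow of $V^*$ preserves strata, by uniqueness for Lipschitz differential equations. It carries this point to the slice $c$ in time $O(s/|c|)$ at speed $O(|c|)$, which proves the claim.

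By (2.1), the vector $(cu,0)$ at $\zeta$ thus extends to a tangent field $V$ with Lipschitz constant $\Lambda\le C|u|/d_{j-1}(p,c)$. On $B\setminus\{0\}$, the function $a=\langle V,\mathbf n\rangle/c(\cdot)$ satisfies
$$|a|\le C\Lambda,\qquad |a(\zeta')-a(\zeta'')|\le C\Lambda|\zeta'-\zeta''|/|\zeta'|.$$
So $V-aV^*$ is $C\Lambda$-Lipschitz. It has the same value at $\zeta$, and its last coordinate vanishes on the slice. The construction in (a) now applies.

*Proof of (c).* Split $B^{j+1}\setminus B^j$ into finitely many definable sets on which $P_\zeta$ varies by at most $\varepsilon$, and apply (D3) to each. For $\zeta,\zeta'$ in one piece, $w=P_\zeta(\zeta'-\zeta)$ is within $\varepsilon M|\zeta'-\zeta|$ of $\zeta'-\zeta$. Suppose that both points lie in the slice $c$. Then $w-\langle w,\mathbf n\rangle\nu(\zeta)$ is tangent, has last coordinate zero, and is within $\varepsilon M(1+1/\kappa)|\zeta'-\zeta|$ of $\zeta'-\zeta$. Take $\varepsilon$ small.

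*Proof of (d).* This is the talweg argument, as in [5]. The function $g(c)=\sup_p\min\{|u|:(u,c)\in\mathcal T(p,c)\}$ is definable, and it is finite by (a). Choose a definable $p(c)$ attaining at least half of the supremum. On each side of $0$, for small $|c|$, the curve $(p(c),c)$ is $C^1$ and stays in one stratum. So $g(c)\le2|cp'(c)|$. Since $p$ is bounded and definable, $cp'(c)\to0$. Apply (D1), decrease $\delta$ and $c_0$, and multiply $u$ by $E/c$. ∎

The fields in (a) can be made small at a prescribed point.

**Lemma 3.3.** *Let $x\in K$ and $E>0$.*

*(i) If $c\in J$ and $|c|\ge E$, there is a field of level $c$, speed $E$ and bound $C$ with $|X(x)|\le C|c|^\delta$.*

*(ii) There is $\theta>0$, independent of $x$ and $E$, with the following property. Let $H\subset J$ be an interval of length $hE$, $0<h\le1$, on which $|c|\ge E$. Then $H$ has a subinterval of length $\theta hE$ such that, for each $c$ in it and each $j$, some field of level $c$, speed $E$ and bound $C/h$ satisfies $|X(x)|\le(C/h)\,d_j(x,c)$.*

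*Proof.* Write $d_j=d_j(x,c)$, and let $M\ge1$ and $r\ge0$. Suppose that each nonempty $K_j(c)$ has a point $p_j$ nearest to $x$ and a vector $u_j$ with
$$(u_j,E)\in\mathcal T(p_j,c),\qquad |u_j|\le M(d_j+r).$$
We claim that there are fields $X_j$ of speed $E$ and bound $CM$ with $|X_j(x)|\le CM(d_j+r)$.

Take $X_{-1}$ from Proposition 3.2(a). If $d_{j-1}\le2(d_j+r)$, put $X_j=X_{j-1}$. Otherwise $d_{j-1}(p_j,c)\ge d_{j-1}/2$, and $u_j-X_{j-1}(p_j)\in T(p_j,c)$ has norm at most $CMd_{j-1}$. Extend this vector by Proposition 3.2(b) and add the result to $X_{j-1}$. Then $X_j(p_j)=u_j$, and the claim follows.

Since $d_m=0$, Proposition 3.2(d) and the claim with $r=|c|^\delta$ give (i).

For (ii), choose the nearest points $p_j(x,c)$ definably. By uniform finiteness there is $\theta>0$, independent of $x,H,M$, such that $H$ has a closed subinterval of length $\theta|H|$ on which the following hold.

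- Each $K_j(c)$ is always empty or never empty.
- Each curve $(p_j,c)$ is $C^1$ and stays in one stratum.
- For each coordinate $g$ of each $p_j-x$, the inequality $|H|\,|g'|\le M|g|$ holds everywhere or nowhere, and $g$ has constant sign or vanishes identically.

If the inequality holds nowhere, the ratio of the larger to the smaller endpoint value of $|g|$ is finite and at least $e^{\theta M}$. Suppose this occurred for arbitrarily large $M$. The infimum of these ratios over all such configurations would be a definable function of $M$ that grows exponentially. This contradicts polynomial boundedness.

So for one fixed $M$ all the inequalities hold. Apply the claim with $u_j=E\,\partial_cp_j$, $r=0$, and $M/h$ in place of $M$. ∎

### 3.2. A displacement estimate

Fix $c\in J$, $o\in K$ and $r\ge0$. Let $\mathcal X$ be the set of fields of level $c$, speed $0$ and bound $1$ with $|X(o)|\le r$. Put
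$$D(y,y')=|y'-y|^2+\sup_{X\in\mathcal X}|\langle X(y),y'-y\rangle|.$$
A *polygon* is a finite sequence $\mathbf y=(y_0,\dots,y_s)$ in $K$. Define
$$\ell(\mathbf y)=\sum_iD(y_i,y_{i+1}),\qquad \mathcal A(\mathbf y)=\sup_U\Big|\sum_i\langle U(y_i)-U(y_0),\,y_{i+1}-y_i\rangle\Big|,$$
where $U$ ranges over all $1$-Lipschitz maps $K\to\mathbb R^n$. Testing with the identity and with $U\in\mathcal X$ gives
$$D(y_0,y_s)\le3\mathcal A(\mathbf y)+\ell(\mathbf y).\tag{3.3}$$

**Lemma 3.4.** *Every polygon within distance $r$ of $o$ satisfies $\mathcal A\le C\ell$, with $C$ independent of $c$, $o$, $r$ and the number of vertices.*

*Proof.* Call a class of polygons *good* if it satisfies such a bound.

*Step 1: gluing.* Cut $\mathbf y$ into consecutive blocks that share their endpoints, and let $\hat{\mathbf y}$ be the polygon of these endpoints. Then $\mathcal A(\mathbf y)$ is at most $\mathcal A(\hat{\mathbf y})$ plus the sum of $\mathcal A$ over the blocks. If the blocks are good, (3.3) gives $\ell(\hat{\mathbf y})\le C\ell(\mathbf y)$. So $\mathbf y$ is good when the blocks and $\hat{\mathbf y}$ are good. Polygons with at most three edges satisfy $\mathcal A\le3\ell$. Hence a concatenation of three good polygons is good.

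Consequently, if the polygons in $P$ and those in $P'$ are good, so are those in $P\cup P'$. To see this, cut at the vertices that lie in $P$. Each block is a polygon in $P'$ with at most two edges added, and the cut points form a polygon in $P$. Then attach the initial and final portions.

*Step 2: induction.* We show that polygons in $K_j(c)$ within distance $r_j=7^{m-j}r$ of $o$ are good. This is vacuous for $j=-1$. By Step 1 and induction, it suffices to treat a polygon in one piece from Proposition 3.2(c).

Write $d=d_{j-1}(\cdot,c)$, and let $p,p'$ be vertices. Apply Proposition 3.2(b) to the vector of length $\min\{d(p),r_j\}$ in the direction of the projection of $p'-p$ onto $T(p,c)$. The resulting field lies in $C\mathcal X$, so
$$\min\{d(p),r_j\}\,|p'-p|\le CD(p,p').\tag{3.4}$$

Let $z_0=y_0$, and let $z_{a+1}$ be the first later vertex at distance greater than $d(z_a)/2$ from $z_a$. The vertices before it satisfy $|y_i-z_a|\le\min\{d(y_i),2r_j\}$. By (3.4), all blocks are good, including a final incomplete one. It remains to treat $\mathbf z=(z_0,\dots,z_b)$. If $K_{j-1}(c)$ is empty, then $b=0$, and we are done.

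Assume $b\ge1$. Let $p_a\in K_{j-1}(c)$ be nearest to $z_a$, and put $n_a=z_a-p_a$ and $\delta_a=|z_{a+1}-z_a|$. Then
$$|n_a|\le2\delta_a,\qquad|n_{a+1}|\le3\delta_a,\qquad|p_{a+1}-p_a|\le6\delta_a,\qquad|p_a-o|\le7r_j.$$
For $1$-Lipschitz $U$, it follows that
$$\langle U(z_a),z_{a+1}-z_a\rangle-\langle U(p_a),p_{a+1}-p_a\rangle=\langle U(p_{a+1}),n_{a+1}\rangle-\langle U(p_a),n_a\rangle+O(\delta_a^2).\tag{3.5}$$
For $U\in\mathcal X$, the two inner products on the right vanish, because $n_a\perp T(p_a,c)$. Thus $\ell(\mathbf p)\le C\ell(\mathbf z)$. Induction and (3.3) give $\mathcal A(\mathbf p)+|p_b-p_0|^2\le C\ell(\mathbf z)$.

For general $U$, subtract a constant so that $U(p_0)=0$, and sum (3.5). This gives
$$\mathcal A(\mathbf z)\le\mathcal A(\mathbf p)+|p_b-p_0|\,|n_b|+|n_0|\,|z_b-z_0|+C\ell(\mathbf z)\le C\ell(\mathbf z).\qquad∎$$

For $k<l$, with all sums over $k\le i<l$, put
$$\tau_{kl}=\sum t_i,\qquad w_{kl}=x_l-x_k-\sum e_i,\qquad\Gamma_{kl}=\sum|\Delta_i|^2+\Big(\sum|e_i|\Big)^2.$$

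**Lemma 3.5.** *Let $c\in J$ and $\Omega=\sum t_i|f_i-c|+\Gamma_{kl}$. Then*
$$\max_{k\le i\le l}|x_i-x_k|^2+|w_{kl}|^2\le C\Omega,\tag{3.6}$$
*and every field of level $c$, speed $\lambda$ and bound $\Lambda$ satisfies*
$$|\langle X(x_k),w_{kl}\rangle+\lambda\tau_{kl}|\le C\Lambda\Omega.\tag{3.7}$$

*Proof.* Apply Lemma 3.4 to $(x_k,\dots,x_l)$ with $o=x_k$ and $r=\max_i|x_i-x_k|$. For $X\in\mathcal X$, (3.1) and (3.2) give $|\langle X(x_i),\Delta_i\rangle|\le t_i|f_i-c|+2r|e_i|$. So $\ell\le\Omega+2r\sqrt\Omega$. By (3.3) for the initial portions of the polygon, $r^2\le C\ell$. Hence $r^2$, $\ell$ and $\mathcal A$ are all $O(\Omega)$, which proves (3.6).

For a general field, $\langle X(x_k),x_l-x_k\rangle=\sum\langle X(x_i),\Delta_i\rangle+O(\Lambda\mathcal A)$, and
$$\langle X(x_i),\Delta_i\rangle=-\lambda t_i+\langle X(x_k),e_i\rangle+O\big(\Lambda t_i|f_i-c|+\Lambda r|e_i|\big).$$
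Summation proves (3.7). ∎

### 3.3. Sufficiency

Put $q=1/(1-2\delta)$. Call an interval $Q$ of indices *$(E,\eta)$-quiet* if:

- $f_{i+1}-f_i\le\eta E$ whenever $i,i+1\in Q$;
- $\Gamma_{kl}\le\eta E\tau_{kl}$ whenever $k<l$ lie in $Q$ and either $f_l-f_k\ge\eta E$ or $\tau_{kl}\ge E^{-1/q}$.

The next lemma replaces the usual descent inequality.

**Lemma 3.6.** *For each $h\in(0,1]$ there is $\eta\in(0,h]$ with the following property. Let $H=[a,a+hE]\subset J$, with $|c|\ge E$ on $H$, and let $Q$ be $(E,\eta)$-quiet. Then there are no $k<l$ in $Q$ with $f_k\le a$ and $f_l\ge a+hE$.*

*Proof.* Suppose such indices exist. The constant $\eta$ will be chosen last.

A *climb* of $[a',b']$ is an interval in $Q$ on which $f_i\in[a',b']$, whose first value is at most $a'+\eta E$, and whose last value is at least $b'-\eta E$. When $b'-a'>2\eta E$, any upward passage between these two thresholds contains a climb. End it at the first index with $f_i\ge b'-\eta E$, and start it at the last earlier index with $f_i\le a'+\eta E$. So $H$ has a climb, and a climb contains climbs of all subintervals longer than $2\eta E$. With this construction, climbs of disjoint subintervals occur in increasing order.

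We prove the following statement by induction, with $h_j,\Lambda_j>0$ independent of $E$, $H$ and $\eta$.

> $(\mathrm P_j)$ Some $H_j\subset H$ of length $h_jE$ has a climb $Q_j$ such that, for all $i\in Q_j$ and $c\in H_j$, there is a field of level $c$, speed $E$ and bound $\Lambda_j$ with $|X(x_i)|\le\Lambda_jd_j(x_i,c)$.

Proposition 3.2(a) gives $(\mathrm P_{-1})$. Assume $(\mathrm P_{j-1})$, where $0\le j\le m$. Constants $C'$ may depend on $\Lambda=\Lambda_{j-1}$, but constants $C$ may not.

Take $H'\subset H_{j-1}$ of length $bE$, with $b$ small, and a climb $Q'=\{k_0,\dots,l_0\}\subset Q_{j-1}$ of $H'$. Put $o=x_{k_0}$ and $R^2=bE\tau_{k_0l_0}$. Call a pair $k<l$ in $Q'$ *rising* if $f_l-f_k\ge\eta E$. For $\eta\le b/3$, the pair $(k_0,l_0)$ is rising, and $\Omega\le2R^2$ for every rising pair and every $c\in H'$. By (3.6), $|w_{kl}|\le C_1R$ for rising pairs, and $|x_i-o|\le C_1R$ on $Q'$. Let $\mathbb B$ be the closed ball with center $o$ and radius $(C_1+1)R$.

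*Step 1: the lower strata are far away.* For $c\in H'$, let $X$ be the field that $(\mathrm P_{j-1})$ provides at $o$. By (3.7),
$$R^2/b\le\Lambda\,d_{j-1}(o,c)\,C_1R+C\Lambda R^2.$$
For small $b$, it follows that
$$d_{j-1}(p,c)\ge R/(C'b),\qquad|X(p)|\le C'd_{j-1}(p,c)\qquad(p\in K\cap\mathbb B).\tag{3.8}$$
In particular, $S=S_j\cap(\mathbb B\times H')$ does not meet $S_{j-1}$.

*Step 2: paths in $S$.* Let $(p,c)\in S$ and $(\dot p,\dot c)\in\mathcal T(p,c)$. By Proposition 3.2(b), we can correct $(\dot c/E)X$ to a field of speed $\dot c$ whose value at $p$ is $\dot p$. By (3.8), its bound is at most $C'(|\dot c|/E+b|\dot p|/R)$. Since $|p-x_k|\le CR$, (3.7) gives, for each rising pair,
$$|\langle\dot p,w_{kl}\rangle+\dot c\,\tau_{kl}|\le C'R^2\big(|\dot c|/E+b|\dot p|/R\big).$$
Apply (D2) to the family of intersections of $S_j$ with products of a ball and an interval. Two points $(p,c),(p',c')$ in one piece of $S$ are joined by a path with $\int|\dot p|\le CR$ and $\int|\dot c|\le CbE$. Integration gives
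$$|\langle p'-p,w_{kl}\rangle+(c'-c)\tau_{kl}|\le C'bR^2.\tag{3.9}$$

*Step 3: some part of the climb avoids $S_j$.* Divide $H'$ into $2N_0+1$ equal intervals. Take climbs in $Q'$ of the $N_0+1$ odd-numbered ones. Put
$$\kappa=\frac1{2C_1(2N_0+1)},\qquad\gamma=\min\{1,\kappa/8\}.$$
We claim that one of these intervals $H''$, with its climb $Q''$, satisfies
$$|p-x_i|>\gamma R\qquad(i\in Q'',\ c\in H'',\ p\in K_j(c)).\tag{3.10}$$

Otherwise, two of the offending points $(p,c),(p',c')$ lie in one piece of $S$. We can order them so that $c'-c\ge bE/(2N_0+1)$. They satisfy $|p-x_k|\le\gamma R$ and $|p'-x_l|\le\gamma R$ for a pair $k<l$, which is rising if $\eta$ is small.

First apply (3.9) to $(k_0,l_0)$. Since $(c'-c)\tau_{k_0l_0}\ge R^2/(2N_0+1)$, it gives $|p'-p|\ge\kappa R$ for small $b$. For small $\eta$ we then have
$$|w_{kl}-(p'-p)|\le2\gamma R+R\sqrt{\eta/b}\le\tfrac12|p'-p|.$$
Hence $\langle p'-p,w_{kl}\rangle\ge\kappa^2R^2/2$. But (3.9) for $(k,l)$ bounds this inner product above by $C'bR^2$. Fix $b$ so small that this is a contradiction. This proves (3.10).

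*Step 4: conclusion.* For $j=m$, (3.10) is impossible because $K_m(c)=K$, and the lemma is proved.

For $j<m$, (3.10) shows that the diameter of $\{x_i:i\in Q''\}$ is at most $Cd_j(x_i,c)$ for all $i\in Q''$ and $c\in H''$. This also holds when $K_j(c)$ is empty. Apply Lemma 3.3(ii) to $H''$ and one point $x$ of this set. It gives a subinterval $H_j$ and fields of some bound $\Lambda'$ such that
$$|X(x_i)|\le\Lambda'\big(d_j(x_i,c)+2|x_i-x|\big)\le C\Lambda'd_j(x_i,c)\qquad(i\in Q'',\ c\in H_j).$$
A climb of $H_j$ in $Q''$ yields $(\mathrm P_j)$. Only finitely many smallness conditions have been imposed on $\eta$. ∎

We now relate quietness to the energy $\mathcal E$.

**Lemma 3.7.** *Assume (C).*

*(i) We have $\sum|e_k|<\infty$, $\sum|\Delta_k|^2<\infty$ and $f_k\to0$.*

*(ii) For each $\eta>0$ there is $\eta'\in(0,1)$ with the following property. Let $0<E\le\eta'$. Let $\hat Q$ be a finite interval on which $|f_i|\le8E$ and whose subintervals all have energy at most $\eta'E$. Then $Q=\{i\in\hat Q:T_i\le T_{\max\hat Q}-1\}$ is $(E,\eta)$-quiet.*

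*Proof in case (N).* Taking $I=\{k\}$ shows that $\sigma_k(q)\ge t_k/C$. So $\sum t_k^2<\infty$, and the two series in (i) converge by (3.1). Since $|\Delta_i|+|e_i|\le Ct_i$,
$$\Gamma_{kl}\le C\tau_{kl}\Big(\sup_{i\ge k}t_i+\sum_{i\ge k}|e_i|\Big).$$
Thus, for fixed $E$ and $\eta$, some tail of $\mathbb N$ is quiet. If $\limsup f_k>0=\liminf f_k$, the values cross a small interval $[E,2E]$ upward infinitely often. This contradicts Lemma 3.6, and (i) follows.

In (ii), $f_{i+1}-f_i\le Ct_i\le C\eta'E$. Since $\sum t_i^2$ is bounded, we also have $\Gamma_{kl}\le C\sum t_i^2+C(\sum\mu_i)^2\le C\eta'E\tau_{kl}$.

*Proof in case (S).* Put $G_i=|\operatorname{grad}f(x_i)|$ and $a=1-\frac L2\sup t_k>0$. Assumption 3.1 gives
$$f_{i+1}-f_i\le-at_iG_i^2+C(G_i+\mu_i)\mu_i,\qquad|G_{i+1}-G_i|\le C_0(t_iG_i+\mu_i).\tag{3.11}$$
Since $\sum\mu_i<\infty$, the values $f_i$ converge and $\sum t_iG_i^2<\infty$. With (3.1), this proves (i) and also
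$$\Gamma_{kl}\le C\sum t_iG_i^2+C\Big(\sum\mu_i\Big)^2.\tag{3.12}$$

For (ii), we first show that $G_k\le C\sqrt E$ on $Q$. Let $l$ be the first index with $\tau_{kl}\ge\min\{1,1/(4C_0)\}$. Then $l\in\hat Q$, and $\mu=\sum_{k\le i<l}\mu_i\le C\sqrt E$. We may assume $G_k\ge8C_0\mu$. The second inequality in (3.11) then gives $G_k/2\le G_i\le2G_k$ for $k\le i<l$. Summing the first gives $G_k^2\le C(E+G_k\mu+\mu^2)$, as required.

For any $k<l$ in $Q$, summation of (3.11) now yields
$$f_l-f_k+a\sum t_iG_i^2\le C\sqrt E\sum\mu_i\le CE\sqrt{\eta'(1+\tau_{kl})}.\tag{3.13}$$
With $l=k+1$, this gives the first condition of quietness. With (3.12), it gives $\Gamma_{kl}\le CE(1+\eta'\tau_{kl})$.

If $f_l-f_k\ge\eta E$, then (3.13) forces $1+\tau_{kl}\ge\eta^2/(C\eta')$. If $\tau_{kl}\ge E^{-1/q}$, then $\tau_{kl}\ge(\eta')^{-1/q}$. In both cases $\Gamma_{kl}\le\eta E\tau_{kl}$ once $\eta'$ is small. ∎

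**Theorem 3.8 (sufficiency).** *Suppose that Assumption 3.1 and (C) hold, in case (S) or in case (N). Then every bounded run converges to a stationary point $\bar x$. Moreover, for some $q>1$ and $C>0$,*
$$|f(x_k)-f(\bar x)|\le C\big(\sigma_k(q)+(1+T_k)^{-q}\big).\tag{3.14}$$

*Proof.* We choose, in order, a small $h\le\frac12$, the constant $\eta$ of Lemma 3.6, the constant $\eta'\le c_0/9$ of Lemma 3.7, and a large $A$. For $f_k\ne0$, put
$$E_k=|f_k|/4,\qquad\hat Q_k=\{i:|T_i-T_k|\le AE_k^{-1/q}\}.$$

*Claim.* Suppose that $E=E_k\le\eta'$, that $T_k\ge AE^{-1/q}$, and that $|f_i|\le2|f_k|$ on $\hat Q_k$. Then $\hat Q_k$ contains an interval of energy greater than $\eta'E$.

If not, Lemma 3.7(ii) provides a quiet interval $Q\ni k$. If $f_k>0$, Lemma 3.6 gives $f_i>2E$ for all $i\le k$ in $Q$. If $f_k<0$, it gives $f_i<-2E$ for all $i\ge k$ in $Q$. So within $Q$, the run spends time at least $AE^{-1/q}-C$ in the range $2E\le|f|\le8E$.

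Cover this range by $O(1/h)$ bands $|f-c|\le hE$ with $2E\le|c|\le8E$. Let $k'\le l'$ be the first and last visits to one band in $Q$. By Lemma 3.6, $|f_i-c|\le2hE$ for $k'\le i\le l'$. Suppose that $\tau=\tau_{k'l'}\ge E^{-1/q}$. Then $\Omega\le3hE\tau$ in Lemma 3.5, and the field from Lemma 3.3(i) at $x_{k'}$ gives
$$E\tau\le CE^\delta\sqrt{E\tau}+ChE\tau .$$
Choose $h$ with $Ch\le\frac12$. Then $\tau\le CE^{2\delta-1}=CE^{-1/q}$. The total time in all the bands is therefore $O(E^{-1/q}/h)$. This is a contradiction for large $A$, and the claim follows.

Now start at any $k$ with $f_k\ne0$. If the current index $i$ has some $i'\in\hat Q_i$ with $|f_{i'}|>2|f_i|$, move to $i'$. The values are bounded, so this process stops at an index $k^*$. The radii of the windows decrease geometrically, so $\hat Q_{k^*}$ lies within time $CE_k^{-1/q}$ of $T_k$.

If the claim applies at $k^*$, it gives $\sigma_k(q)\ge E_k/C$. Otherwise, either $T_{k^*}<AE_{k^*}^{-1/q}$, or $k^*$ is one of the finitely many indices with $E_{k^*}>\eta'$. In both cases $1+T_k\le CE_k^{-1/q}$. Hence
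$$|f_k|\le C\big(\sigma_k(q)+(1+T_k)^{-q}\big),$$
and (C) gives $\sum t_k|f_k|<\infty$.

Letting $c\to0$ in (3.6) yields
$$|x_l-x_k|^2\le C\sum_{i=k}^{l-1}t_i|f_i|+C\Gamma_{kl}.$$
By Lemma 3.7(i), the run is a Cauchy sequence. Its limit satisfies $f(\bar x)=0$, which proves (3.14).

Finally, suppose that $0\notin\partial f(\bar x)$. Separation and upper semicontinuity give a vector $u$ with $\langle u,v_k\rangle\ge1$ for all large $k$. Since $\sum t_k=\infty$ and $\sum|e_k|<\infty$, (3.1) gives $\langle u,x_k\rangle\to-\infty$. This is impossible. ∎

### 3.4. Necessity

When (C) fails, we first extract well-separated intervals of high energy. The *gap* between two disjoint intervals consists of the steps between them, and its duration is the sum of those stepsizes.

**Lemma 3.9.** *Suppose that $\sum t_k\epsilon_k<\infty$, that $t_k\to0$ in case (N), and that $\sum t_k\sigma_k(q)=\infty$ for some $q>1$. For every $\Theta\ge1$ there are intervals $I_1<I_2<\cdots$ and numbers $W_a\to\infty$ such that*
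$$\tau(I_a)\le W_a/\Theta,\qquad\mathcal E(I_a)\ge\Theta W_a^{-q},\qquad\sum_aW_a^{1-q}=\infty,$$
*and the gap between $I_a$ and $I_{a+1}$ lasts at least $\Theta(W_a+W_{a+1})$.*

*Proof.* For intervals of positive energy, put $W(I)=\max\{\mathcal E(I)^{-1/q},\,1+\tau(I)\}$. The hypotheses and the boundedness of $(\epsilon_k)$ give $\mathcal E(I)\to0$ as $\min I\to\infty$. So only finitely many $W(I)$ lie below any given bound.

List the intervals by nondecreasing $W$. Keep $I$ if it is separated from every previously kept interval by a gap of duration at least $2\Theta^2W(I)$. Every $I$ then lies within that time of a kept $I'$ with $W(I')\le W(I)$. Consequently
$$\sigma_k(q)\le C_\Theta\sum_{I'\text{ kept}}\big(W(I')+|T_k-T_{\min I'}|\big)^{-q}.$$
Multiplying by $t_k$ and summing shows that $\sum_{I'}W(I')^{1-q}=\infty$. Order the kept intervals by position and put $W_a=\Theta W(I_a)$. ∎

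**Theorem 3.10 (necessity).** *Let the sequences, and $L$ in case (S), be as in Assumption 3.1. Suppose that (C) fails. Then, on $\mathcal M=\mathbb R^4$ with $\mathcal R_x(\eta)=x+\eta$, some semialgebraic Lipschitz function has a bounded run that does not converge. In case (S), the function has an $L$-Lipschitz gradient.*

The run will travel inward along a ridge and outward along a nearby valley. Each interval $I_a$ lifts it from the valley back to the ridge, and each round trip shifts a further coordinate.

*Proof.* If $\sum t_k\epsilon_k=\infty$, take $f=0$ and use the errors to travel back and forth between two points. If $t_k\not\to0$ in case (N), take the absolute value of one coordinate, with subgradients of norm one.

Otherwise Lemma 3.9 applies. Since $\sigma_k(q)$ is nonincreasing in $q$, we may assume that $q=N/(N-2)$ with $N\ge4$ even. Constants below do not depend on $\Theta$ or $a$, and $\asymp$ means equality up to such constant factors. We choose $\Theta$ large. We then discard finitely many intervals, so that all $W_a$ are large and all $\mu(I_a)$ are small.

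*Common setup.* Use coordinates $(y,z,u,w)$ and put $P=(u,w)$. Both functions will have the form $z^Nh(y,u/\omega)$, with value $0$ at $z=0$. We multiply them by a semialgebraic $C^2$ cutoff supported in $(-2,2)^4$ and equal to $1$ near $[-1,1]^4$. The construction takes place in the latter cube, where both functions are invariant under $(y,u)\mapsto(-y,-u)$. The $y$-, $z$- and $P$-components of their subgradients are, respectively,
$$O(z^N),\qquad O(z^{N-1}),\qquad O(z^N/|P|).\tag{3.15}$$

We keep $z>0$ and write $Z=z^{2-N}$, so that $z^N=Z^{-q}$. While $Z$ is large, a step changes it by $O(t_k)$. Each iteration is an exact subgradient step followed by a *push* of $P$ of length at most $t_k\epsilon_k$. Pushes occur only in the intervals $I_a$. A single push may finish one of the phases below and begin the next.

Suppose the run enters $I_a$ with $Z=W_a+O(1)$. Put $E=W_a^{-q}$ and $\varrho=\mu(I_a)/8$. Throughout $I_a$ we have $W_a/2\le Z\le2W_a$ and $E/4\le z^N\le4E$. The total change of $y$ during $I_a$ is $O(W_a^{1-q}/\Theta)$.

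If $\mu(I_a)^2\ge\Theta E\tau(I_a)$, then (3.15) also gives the following fact.

> **(T)** When the pushes reproduce the increments of a path in $\{|P|\ge\varrho\}$, the subgradient steps displace $P$ from that path by at most $CE\tau(I_a)/\varrho\le\varrho/10$.

*Case (S).* Let $\chi$ be a $C^2$ piecewise polynomial with $\chi=0$ on $[0,1]$, $\chi'>0$ on $(1,2)$ and $\chi=1$ on $[2,\infty)$. Set
$$f=\alpha z^N\big[1-(3+y\operatorname{sgn}u)\,\chi(|u|/\omega)\big],\qquad\omega=(z^N+w^2)^{1/2}.$$
Each derivative in $z$ costs a factor $O(1/|z|)$, and each derivative in $P$ costs $O(1/\omega)$. So the second derivatives are bounded for $z\ne0$, and $\nabla f\to0$ as $z\to0$. For small $\alpha$, the gradient is therefore $L$-Lipschitz. Direct differentiation also gives
$$|\nabla_Pf|\le Cz^{N/2},\qquad\langle P,\nabla_Pf\rangle\le0.$$
In particular, gradient steps never decrease $|P|$.

Say that the run is *ready* for $I_a$ if it enters $I_a$ with $w=0$, $|u|\le3z^{N/2}$ and $Z=W_a$. Here $\mu(I_a)^2\ge\Theta E(1+\tau(I_a))$, so $\varrho/\sqrt E$ is large. Push in three phases.

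1. Push radially outward until $|P|\ge\varrho$. This costs at most $\varrho$ and ends with $|P|\le2\varrho$.
2. Use (T) along a path of length at most $5\varrho$ to $(0,\varrho)$. This ends in the cone $|u|<w$.
3. Push straight to $P=0$, and then to $(u^*,0)$ for any chosen $|u^*|\le\sqrt E/2$. This costs at most $2\varrho$.

The total cost is at most $\mu(I_a)$. From the start of phase 3 to the end of $I_a$, the gradient is that of $\alpha z^N$. So $P$ does not drift, and the values of $y$ and $z$ at the end of $I_a$ do not depend on $u^*$.

Consider the following gap with $u^*\ge0$; the other sign is symmetric. Put $\xi=u/z^{N/2}$. Exact steps preserve $w=0$. While $Z$ is large, $|y|\le1$ and $\xi\le3$, their increments are
$$\Delta y=\alpha t_kz^N\chi(\xi),\qquad\Delta u\ge0,\qquad\Delta z=-\alpha Nt_kz^{N-1}\psi,\qquad\Delta\xi=t_k\big[\alpha(3+y)\chi'(\xi)+O(1/Z)\big],$$
where $\psi=1-(3+y)(\chi(\xi)-\xi\chi'(\xi)/2)$. Choose $\kappa\in(0,\frac13)$ so that $\psi\ge\frac12$ for $\xi\le1+\kappa$ and $\psi\le-\frac12$ for $\xi\ge2-2\kappa$.

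Put $\underline W=\frac14\min\{W_a,W_{a+1}\}$. As long as $Z\ge\underline W$, the motion has at most three stages.

- Until $\xi$ exceeds $1+\kappa$, we have $\Delta Z\asymp t_k$.
- Then $\xi$ exceeds $2-\kappa$ within time $O(1)$.
- Afterwards $2-2\kappa\le\xi\le3$, so $-\Delta Z\asymp t_k$ and $\Delta y\asymp t_kZ^{-q}$.

To check the bounds in the last stage, note that $\xi$ increases on $[2-2\kappa,2-\kappa]$ and decreases on $[2,3]$. In one step it falls by at most $O(1/Z)$ and, for small $\alpha$, rises by at most $1$. Over all three stages, $y$ increases by $O(\underline W^{1-q})$.

Let $U$ be the set of $u^*\in[0,\sqrt E/2]$ for which $Z>\underline W$ throughout the gap and $Z>W_{a+1}$ at its end. This set is relatively open and contains $0$. It does not contain $\sqrt E/2$. For that choice, the first stage ends with $Z=O(W_a)$, and $Z$ falls below $\underline W$ within time $O(W_a)$.

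Take the least $u^*$ outside $U$. By continuity, $Z\ge\underline W$ throughout the gap and $Z\ge W_{a+1}$ at its end. The three stages then give $Z\ge\min\{W_a/2,W_{a+1}\}-C>\underline W$ throughout. Hence $Z=W_{a+1}$ at the end, and the run is ready for $I_{a+1}$.

Since the gap lasts at least $\Theta(W_a+W_{a+1})$, the third stage lasts at least $W_{a+1}$. During the gap, $y$ therefore moves monotonically, in the direction of our choice, by at least $W_{a+1}^{1-q}/C$.

*Case (N).* Set
$$f=z^N\min\{|u|/\omega-1,\ 2-y\operatorname{sgn}u\},\qquad\omega=\max\{z^N,|w|\}.$$
This function is Lipschitz. For $|w|<z^N$ and $u>0$, it is the minimum of $F_0=u-z^N$ and $F_1=(2-y)z^N$.

On the *floor* $u=0$, the vector $(0,-Nz^{N-1},0,0)$ is a subgradient. Using it changes only $Z$, by the map
$$\Phi_k(Z)=Z(1+Nt_k/Z)^{2-N}.$$
This is an increasing bijection of $(0,\infty)$, and Bernoulli's inequality gives $\Phi_k'\le1$. Also $Z-\Phi_k(Z)\asymp t_k$ for large $Z$.

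The *crest* is the set where $w=0$ and $\gamma:=u-(3-y)z^N=0$. There, $\lambda\nabla F_0+(1-\lambda)\nabla F_1$ is a subgradient for every $\lambda\in[0,1]$. The next value of $\gamma$ is positive and $O(t_kz^{2N-2})$ at $\lambda=0$. Its derivative in $\lambda$ is $-t_k(1+O(z^{2N-2}))$. So some $\lambda_0\in(0,\frac14)$ keeps the run on the crest, with $\Delta Z\asymp t_k$ and $\Delta y\asymp t_kZ^{-q}$. Every larger $\lambda$ gives $\gamma<0$.

Now say that the run is *ready* for $I_a$ if it enters with $P=0$ and $Z=W_a+O(1)$. It can reach the crest during $I_a$ in one of two ways.

- Suppose that some $i\in I_a$ has $t_i\ge\Theta E$. Stay at $P=0$ until step $i$. The $u$-component of the subgradient can be any number in $[-1,1]$, so this step can land exactly on the crest.
- Otherwise $\mu(I_a)^2\ge\Theta E\tau(I_a)$. Since $(\epsilon_k)$ is bounded, $\varrho\ge\Theta E/C$. Push along the floor to $(0,\varrho)$, and use (T) along the quarter circle to $(\varrho,0)$. This ends in the region where $f=F_1$ and $P$ does not drift. Push to the $u$-axis and along it to the crest, which only recedes during the subgradient steps. The total cost is less than $8\varrho$.

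Let $\hat Z_k$ solve $\hat Z_{k+1}=\Phi_k(\hat Z_k)$, with value $W_{a+1}$ at the start of $I_{a+1}$. Follow the crest until the first $k$ with $Z_k\ge\hat Z_k$. For large $\Theta$, this happens at least time $W_a$ after $I_a$ and at least time $W_{a+1}$ before $I_{a+1}$.

Let $l$ be the first index with $T_l-T_k\ge1$. Continue on the crest as long as this keeps $u_{i+1}\le T_l-T_{i+1}$. At the first step $i$ where it would not, take
$$\lambda=\big(u_i-(T_l-T_{i+1})\big)/t_i\in(\lambda_0,1].$$
The following steps use $\nabla F_0$ and arrive exactly at $u_l=0$. At that point $Z_l-\hat Z_l=O(1)$.

Stay on the floor for the rest of the gap. Since the maps $\Phi_k$ are nonexpansive, the run is ready for $I_{a+1}$. During the gap, $y$ increases by an amount $\asymp W_a^{1-q}$. The symmetric crest makes it decrease instead.

*Conclusion in both cases.* Start ready for $I_1$ with $y=0$. For large $\Theta$, the changes of $y$ during the intervals $I_a$ are dominated by its gains in the adjacent gaps. Each gain is small, and the sum of the gains diverges. So we can steer $y$ above $\frac12$, then below $-\frac12$, and so on, while keeping $|y|\le1$. This run is bounded and does not converge.

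It remains to extend the run backward to index $1$. Given $x_{k+1}$, let $x_k$ maximize $f(x)-|x-x_{k+1}|^2/(2t_k)$. Then $(x_k-x_{k+1})/t_k\in\partial f(x_k)$, as required. ∎

## 4. Applications

### 4.1. Explicit schedules

**Corollary 4.1.** *In case (S), $\sum t_k\epsilon_k<\infty$ and (1.2) together imply (C). These two conditions hold under (1.1). They also hold for every nonincreasing $(\epsilon_k)$ with $\sum t_k\epsilon_k<\infty$.*

*Proof.* By the Cauchy–Schwarz inequality, $\mathcal E(I)\le\sum_{i\in I}t_i\epsilon_i^2$. Distinguishing whether $I$ contains an index with $T_i<T_k/2$ gives
$$\sigma_k(q)\le C(1+T_k)^{-q}+\sum_{i:\,T_i\ge T_k/2}t_i\epsilon_i^2.$$
Hence $\sum t_k\sigma_k(q)\le C+C\sum(1+T_i)t_i\epsilon_i^2<\infty$.

By concavity, $1/\varphi'(s)\ge s/\varphi(s)\ge s$ for small $s$. So (1.1) gives $\sum T_kt_k\epsilon_k<\infty$, and hence (1.2). For nonincreasing errors, $T_k\epsilon_k\le\sum_it_i\epsilon_i$, which again gives (1.2). ∎

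Thus Theorem 3.8, applied to a tail of the run, contains [18, Theorem 3.11] for bounded runs on tame functions.

**Corollary 4.2.** *In Examples 1.1 and 1.2, with $(s_j)$ bounded, (C) holds if and only if $\sum_js_j^\beta<\infty$ for every $\beta>0$.*

*Proof.* Put $E_j=s_j^2$ in Example 1.1 and $E_j=s_j$ in Example 1.2, and let
$$b_j(k)=\min\{E_j,\,(1+|T_k-T_{2^j}|)^{-q}\}.$$
Then $\sum_kt_kb_j(k)\asymp E_j^{1-1/q}$. A fixed fraction of this sum comes from times within $CE_j^{-1/q}$ of $T_{2^j}$.

In Example 1.1, an interval containing two exceptional indices has $\tau(I\vee k)\ge T_k/C$. In Example 1.2, $T_k\asymp k^{1/4}$. It follows that
$$\frac1C\sup_jb_j(k)\le\sigma_k(q)\le C\sum_jb_j(k)+C(1+T_k)^{-q},$$
with an additional term $Ck^{-3/4}$ on the right in Example 1.2. The upper bound proves sufficiency.

For necessity, discard the $j$ with $E_j<2^{-j/8}$, whose contribution to $\sum E_j^{1-1/q}$ is finite. For the remaining large $j$, the time neighborhoods above are disjoint. So (C) forces $\sum E_j^{1-1/q}<\infty$ for every $q>1$. ∎

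### 4.2. Riemannian sharpness-aware minimization

This method evaluates the gradient at $\mathcal R_{x_k}(\rho_k\operatorname{grad}f(x_k)/|\operatorname{grad}f(x_k)|)$ and transports it back to $x_k$. At a stationary iterate we use no perturbation. Under the transport Lipschitz condition [18, Assumption 3.8], the method is IRGD with $\epsilon_k=C\rho_k$ [18, Sect. 4.1]. Condition (C) is unaffected by a constant factor in $\epsilon_k$, so Theorem 3.8 and Corollary 4.1 give the following.

**Corollary 4.3.** *Assume case (S) and the transport condition. If the radii are bounded and $(t_k,\rho_k)$ satisfies (C), every bounded run of the method converges to a stationary point. For nonincreasing radii, $\sum t_k\rho_k<\infty$ suffices.*

## 5. Conclusion

Condition (C) is necessary and sufficient for all bounded IRGD runs to converge on all tame objectives, with one form of the energy for Lipschitz gradients and another for Lipschitz functions. It depends only on the stepsizes and tolerances.

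The sufficiency proof uses polynomial boundedness, so it does not cover every KL function. The counterexamples are semialgebraic but not analytic, so we do not claim that (C) is necessary for the smaller class of analytic objectives.
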